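# Mixing Is Not Needed for Consistency in Gibbs Sampling of Dirichlet Process Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the density estimate returned by the Gibbs sampler for a Dirichlet process mixture after finitely many steps. Classical consistency theorems concern the exact posterior, which the sampler may never reach in practice. We prove a counterpart of Schwartz's theorem for the sampler itself. Under support and entropy conditions on an otherwise arbitrary kernel, the random-scan sampler started from one cluster is $L^1$-consistent once its output is averaged over $\omega(n^2)$ single-site updates, where $n$ is the sample size. The exponent does not depend on the kernel, the prior or the dimension. The theorem covers the standard Gaussian mixture with unknown means and covariances, for every true density with finite variance and entropy. For kernels with an envelope of mass $B$ and polynomial prior resolution, we show that the squared Hellinger error reached in polynomial time is $O(\sqrt{B\log n/n})$. This rate is tight: the sampler can remain at this error for $n^{\Omega(B)}$ steps while the exact posterior has error $O(B\log n/n)$.

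## 1 Introduction

A basic aim of Bayesian learning theory is to guarantee that the fitted model approaches the truth as data accumulate. For Dirichlet process (DP) mixtures [10, 18], such guarantees are known in great generality (e.g. [4, 5, 12, 26, 27]). They are statements about the exact posterior.

In practice the posterior is replaced by a finite run of a Gibbs sampler [8, 9, 19, 21]. The usual justification would be a bound on the mixing time. Petrone, Roberts and Rosenthal [22] proved uniform ergodicity and left sharp quantitative bounds open, and related samplers are known to mix exponentially slowly [28]. This leaves a basic question: *for general kernels, is the estimate that the sampler computes in polynomial time consistent?*

In Section 2 we answer yes. Any window of $\omega(n^2)$ steps gives a consistent estimate, wherever the window starts and whether or not the chain has mixed. For the standard samplers, each individual iterate is also consistent after a larger polynomial time.

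In Section 3 we apply this to multivariate location–scale Gaussian mixtures. We then determine, up to a constant, the worst-case polynomial-time error for kernels with an integrable envelope. Section 4 compares these results with earlier work, and Section 5 discusses limitations.

The proof has two parts. The divergence of the chain from the posterior cannot increase, and this keeps the chain away from very complex states at all times. In addition, the chain must lose divergence whenever a new mixture component could improve the fit (Theorem 2.5). It has only $O(n)$ divergence to lose, so it cannot underfit for long.

## 2 Consistency for General Kernels

**Model.** Let $f_\theta$, $\theta\in\Theta$, be jointly measurable probability densities on a space $\mathcal X$, with $\Theta$ standard Borel. Write $f_G=\int f_\theta\,G(d\theta)$. The model is

$$G\sim\Pi=\mathrm{DP}(\alpha H),\qquad \theta_i\mid G\sim G,\qquad x_i\mid\theta_i\sim f_{\theta_i},\qquad i=1,\dots,n,$$

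with $n\ge2$. We take the probability measure $H$ to be non-atomic, which can always be arranged by appending an independent uniform label to $\theta$. Clusters are then the ties in $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$.

Put $L(G)=\prod_i f_G(x_i)$ and $Z=\int L\,d\Pi$, and assume $0<Z<\infty$. Let $\pi$ be the posterior of $\boldsymbol\theta$. Under the joint posterior of $(G,\boldsymbol\theta)$:

- $G$ has law $Z^{-1}L\,d\Pi$.
- Given $G$, the state $\boldsymbol\theta$ has the product law $\pi_G=\bigotimes_i f_{\theta_i}(x_i)G(d\theta_i)/f_G(x_i)$.
- Given $\boldsymbol\theta$, $G\sim\mathrm{DP}(\alpha H+\sum_i\delta_{\theta_i})$, with mean $\hat G=(\alpha H+\sum_i\delta_{\theta_i})/(\alpha+n)$.

**Samplers.** A *Gibbs move* redraws $\boldsymbol\theta$ from $\pi$ conditionally on some statistic. It is a *site update at $i$* if the statistic does not involve $\theta_i$. One *step* is either a site update at a uniformly random $i$ (random scan), or site updates at $1,\dots,n$ in order (systematic scan). It may be followed by any extra Markov move that preserves $\pi$, such as split–merge [14]. The sampler is *plain* if every step uses the same transition kernel and the extra move is absent or is a Gibbs move.

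Algorithms 1–3 of Neal [21] are plain. Algorithm 1 conditions on $\boldsymbol\theta_{-i}$. Algorithm 2 also refreshes the cluster parameters given the partition. Algorithm 3, the collapsed sampler, conditions on the partition of the other points.

**Notation.** Let $\mu_t$ be the law of the state after $t$ steps, and set

$$r_t=\frac{d\mu_t}{d\pi},\qquad W=\max\{1,\log\|r_0\|_\infty\},$$

which we assume finite. The *one-cluster start* is $\mu_0=\pi(\cdot\mid\theta_1=\dots=\theta_n)$. The estimate at time $t$ is the predictive density $\hat f_t=f_{\hat G_t}$. We write $G_t$ for a draw of $G$ given the state at time $t$. The symbol $\mathbb E$ averages over the sampler and this draw, with the data fixed. Finally, $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

The proofs for this section are in Appendices A–C.

### 2.1 Bounding the Mass of Missing Components

The results of this subsection hold for every kernel and every dataset.

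**Claim 2.1 (Second law [6, 13]).** Neither $\mathrm{KL}(\mu\|\pi)$ nor $\|d\mu/d\pi\|_\infty$ increases when a $\pi$-preserving move is applied to $\mu$.

We measure how far the allocations are from equilibrium *given the mixing measure*.

**Definition 2.2 (Local imbalance).** $\displaystyle\mathcal V_t=\frac1Z\int\mathrm{Var}_{\pi_G}(\sqrt{r_t})\,L(G)\,\Pi(dG)$.

**Lemma 2.3.** For every $t_0\ge0$ and $T\ge1$,

$$\frac1T\sum_{t=t_0}^{t_0+T-1}\mathcal V_t\le\frac{nW}{T}.$$

For a plain sampler, also $\mathcal V_t\le6\sqrt{n^3W^3/t}$ for every $t\ge1$.

A small $\mathcal V_t$ does not mean that $\mu_t$ is close to $\pi$. We show that it does mean that few useful components are missing.

**Definition 2.4 (Missing components).** Fix $s,\delta\in(0,1]$. With the convention $0/0=0$, let

$$D_G(\eta)=\frac1{n+\alpha}\sum_{i=1}^n\frac{f_\eta(x_i)}{f_G(x_i)+sf_\eta(x_i)},\qquad I(G)=H\{\eta:D_G(\eta)\ge1+\delta\}.$$

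The function $D_G$ is a truncated form of Lindsay's gradient function [16]. When $D_G(\eta)>1$, giving $\eta$ a weight of order $s$ increases the likelihood.

> **Theorem 2.5.** At every time $t$,
> $$\mathbb E\,I(G_t)\le\Big(1+\frac4{\alpha\delta}\Big)\mathcal V_t+\frac8{\alpha s}\,e^{-\delta ns/2}.$$

The coefficient of $\mathcal V_t$ does not depend on $n$, the kernel, the data or the number of clusters.

### 2.2 From Missing Components to Consistency

Now let the $x_i$ be i.i.d. with density $f^*$, and keep $\alpha$, $H$ and the kernel fixed as $n\to\infty$. We assume the following.

- **(A1) Support.** For every $\varepsilon>0$ there is a probability measure $Q$ with $dQ/dH$ bounded and $\|f_Q-f^*\|_1\le\varepsilon$.
- **(A2) Finite initial loss.** $H\{\theta:\mathrm{KL}(f^*\|f_\theta)<\infty\}>0$.
- **(A3) Entropy.** For every $\varepsilon>0$ there are a set $\mathcal X_0$ with $\int_{\mathcal X_0}f^*\ge1-\varepsilon$, a countable measurable partition $(C_j)$ of $\Theta$, and measurable functions $F_j$ with the following properties. For all $\theta\in C_j$, we have $f_\theta\le F_j$ on $\mathcal X_0$ and $\int_{\mathcal X_0}(F_j-f_\theta)\le\varepsilon$. Also, $\sum_jH(C_j)^\beta<\infty$ for all $\beta>0$.

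> **Theorem 2.6.** Assume (A1)–(A3), use the one-cluster start, and let $e_t=\mathbb E\|\hat f_t-f^*\|_1$. The following limits hold in probability over the data.
>
> 1. If $T_n/n^2\to\infty$, then $\displaystyle\sup_{t_0\ge0}\frac1{T_n}\sum_{t=t_0}^{t_0+T_n-1}e_t\to0$.
> 2. If the sampler is plain and $T_n/n^6\to\infty$, then $\displaystyle\sup_{t\ge T_n}e_t\to0$.

*Remark 2.7.* By convexity, part 1 covers the usual Monte Carlo average of predictive densities, with any burn-in or none. For the random scan it requires $\omega(n)$ updates per data point.

*Remark 2.8.* Schwartz's Kullback–Leibler support condition [26] implies (A1). It gives positive prior mass to $A=\{G:\|f_G-f^*\|_1\le\varepsilon\}$. The prior mean $Q$ of $G$ given $A$ satisfies $Q\le H/\Pi(A)$, and $\|f_Q-f^*\|_1\le\varepsilon$ by convexity.

*Remark 2.9.* Assumption (A3) combines upper brackets, as in [4], with a strengthened form of Walker's summability condition [29]. It concerns single components rather than mixtures. On a countable sample space it holds for every kernel and every $H$, since $\mathcal X_0$ and the partition can then be taken finite.

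## 3 Special Cases: Gaussian Kernels and Kernels with an Envelope

**Location–scale Gaussian mixtures.** Let $f_\theta$ be the normal density on $\mathbb R^d$ with mean $\xi$ and covariance $\Sigma$, where $\theta=(\xi,\Sigma)$.

**Corollary 3.1.** Suppose $H$ has full support and $\int\|\Sigma^{-1}\|^p\,dH<\infty$ for all $p>0$, as holds for every normal–inverse-Wishart base measure. Then Theorem 2.6 applies to every density with $\int|x|^2f^*<\infty$ and $\int f^*\log^+f^*<\infty$.

The likelihood in this model is unbounded, because a component can collapse onto a data point. Good empirical fit therefore does not imply consistency. The proof uses Claim 2.1 to exclude such overfitting throughout the run.

**Kernels with an envelope.** Suppose $f_\theta\le M$ for all $\theta$, with $B=\int M<\infty$. We say the prior has *resolution $N$* if $\Theta$ can be partitioned into measurable cells of $H$-mass at least $1/N$, within which $|f_\theta-f_\eta|\le M/n$. For example, a uniform prior on any dictionary of $N$ densities has resolution $N$. Define

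$$\ell=\log(n^2N)+\alpha+\log^+(1/\alpha),\qquad\epsilon_n=\sqrt{B\ell/n}.$$

**Theorem 3.2.** Let the data be i.i.d. from $f^*$. Fix any mixing measure $Q$, and put $\zeta=\frac1n\log^+\prod_i(f^*/f_Q)(x_i)$. With probability at least $1-1/n$ over the data, the following hold for any start with $W<\infty$.

1. Over every window of at least $(1+1/\alpha)n^2NW$ consecutive steps, the average of $\mathbb E\,h^2(\hat f_t,f^*)$ is at most $2\zeta+39\epsilon_n$.
2. For a plain sampler, $\mathbb E\,h^2(\hat f_t,f^*)\le2\zeta+39\epsilon_n$ at every $t\ge36(1+1/\alpha)^2n^5N^2W^3$.

If $f^*$ is itself a mixture, we can choose $Q$ so that $\zeta=0$. No separation or bound on the number of its components is needed. Both results are proved in Appendix D.

### 3.1 Interpreting Theorem 3.2

Two questions arise. Could the theorem have been obtained from a mixing bound? Could its square-root rate be improved? One example answers both in the negative.

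**Theorem 3.3.** Let $b=b_n$ be even, with $4\le b\le\sqrt n$. There is a well-specified model with $B=b$, $N=n^7$ and $\alpha=1$, whose one-cluster start has $W=O(n\log n)$, such that the following hold with probability tending to one over the data.

1. Run Neal's Algorithm 1 or 2, with either scan, from the one-cluster start. With probability at least $1-2/n$, every convex combination $f$ of the estimates $\{\hat f_t:t\le n^{b-2}\}$ satisfies
$$h^2(f,f^*)\ge\tfrac1{100}\sqrt{b\log n/n}.$$
2. The exact posterior mean of $h^2(f_G,f^*)$ is at most $21\,b\log n/n$.

The proof is in Appendix E.

**Tightness of the rate.** In this model Theorem 3.2 applies to every $t\ge n^{23}$ once $n$ is large. The expected squared error is therefore $\Theta(\sqrt{B\log n/n})$ throughout $n^{23}\le t\le n^{B-2}$. If $B\to\infty$, no polynomial running time improves the rate, even by a logarithmic factor.

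**Learning before mixing.** Take $b$ of order $\sqrt n$. The sampler is then consistent in polynomial time, yet it stays far from the posterior for $\exp(\Omega(\sqrt n\log n))$ steps.

## 4 Related Work

**Posterior consistency.** The general theory goes back to Schwartz [26] and was developed in [4, 12, 29]. Multivariate Gaussian mixtures are treated in [5, 27], and recent work studies concentration of the mixing measure [1]. None of these results involves a sampler's running time.

**Guarantees without mixing.** Entropy dissipation forces a chain to be approximately stationary in a local sense. This principle is used by Balasubramanian et al. [3] for Langevin dynamics, and by Liu et al. [17] for search and inference with slowly mixing chains. The first part of Lemma 2.3 is an instance of it. Harel et al. [13] use the monotonicity in Claim 2.1, with a cancellation of the partition function, to control a data-dependent chain at all times and bound its generalization gap. We use that technique in Step 1 of Appendix C. Their bound on the gap does not vanish at inverse temperature $n$, which is the Bayesian case, and it does not control the fit. Function-specific mixing times [24] give another way to obtain guarantees before global mixing.

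**Greedy mixture estimation.** Adding one component at a time yields square-root rates for mixture density estimation [15, 25]. Theorem 3.2 shows that the unmodified Gibbs sampler has a guarantee of this type. It requires no lower bound on the component densities.

### 4.1 Explicit Comparison for Mixture Samplers

| Work | Setting | Guarantee |
|---|---|---|
| Petrone et al. [22] | DP mixture Gibbs samplers | Uniform ergodicity; sharp general bounds left open |
| Tosh and Dasgupta [28] | Finite Gaussian mixtures | Mixing lower bounds |
| Mou et al. [20] | Symmetric two-component Gaussian mixture | Polynomial mixing of a tailored sampler for a power posterior |
| Ascolani et al. [2] | Marginal and non-reversible samplers | Variance comparisons and scaling limits |
| Franzolini and Gaffi [11] | DP slice samplers | Cost per iteration |
| This work | DP mixture Gibbs samplers, general kernels | Consistency after $\omega(n^2)$ steps; tight worst-case rate |

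To our knowledge, no earlier result gives polynomial-time consistency of these samplers for general kernels. The scaling limit in [2] suggests that the random-scan sampler needs order $n^2$ updates to equilibrate even for a finite mixture with an uninformative likelihood. Theorem 2.6 gives consistency just beyond that time scale.

### 4.2 Technical Novelty

The main new step is Theorem 2.5, which rests on three observations.

- Given $G$, the allocations are independent. A single conditional variance therefore controls the sensitivity to the weights of *all* atoms together.
- The conjugacy of the DP turns a sum over existing atoms into an integral over atoms that could be added.
- Along the weight of a missing atom, the likelihood grows exponentially. This gives a one-dimensional Hardy-type inequality whose constant does not depend on $n$.

## 5 Discussion, Limitations, and Future Work

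**Summary.** Under general conditions, the Gibbs sampler for a DP mixture is consistent in polynomial time. In the worst case, its squared error at polynomial times is of the order of the square root of the posterior's.

**Constants and time.** The exponents in Theorem 2.6 are universal, but the sample size needed for a given accuracy depends on the model and the dimension. Likewise, $N$ is typically exponential in the parameter dimension. We do not claim that the exponents 2 and 6 are optimal.

**Scope.** Assumptions (A2) and (A3) are not implied by the weakest known conditions for consistency of the exact posterior. We also keep $\alpha$ and $H$ fixed during the run and assume exact site updates. Hyperparameter updates and auxiliary-variable schemes need a separate argument.

**Uncertainty.** Our guarantees concern density estimation. Theorem 3.3 shows that an accurate estimate can coexist with a law very different from the posterior, so they do not validate credible sets.

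---

**Appendix structure.** Appendix A proves Claim 2.1 and Lemma 2.3. Appendices B and C prove Theorems 2.5 and 2.6. Appendix D treats the special cases, and Appendix E gives the lower bound.

## A Preliminary and Auxiliary Results

We use the standard inequalities $\|p-q\|_1\le2h(p,q)$ and $h^2\le\mathrm{KL}$. Both $h^2$ and $\mathrm{KL}$ are jointly convex and satisfy the data processing inequality.

*Proof of Claim 2.1.* The statement for KL is data processing. If $\mu\le c\pi$ and $\pi P=\pi$, then $\mu P\le c\pi$. ∎

*Proof of Lemma 2.3.* Let $\Delta_t=\mathrm{KL}(\mu_t\|\pi)-\mathrm{KL}(\mu_{t+1}\|\pi)\ge0$. Then $\sum_t\Delta_t\le W$.

A Gibbs move replaces a density $r$ by a conditional expectation $r'$ of $r$ under $\pi$. It therefore lowers the divergence by

$$\int r\log r\,d\pi-\int r'\log r'\,d\pi=\int r\log\frac r{r'}\,d\pi\ge\|\sqrt r-\sqrt{r'}\|_{L^2(\pi)}^2.\tag{1}$$

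Put $g=\sqrt{r_t}$. On $L^2(\pi_G)$ define

$$\mathsf d_i\phi=\pi_G(\phi\mid\theta_1,\dots,\theta_i)-\pi_G(\phi\mid\theta_1,\dots,\theta_{i-1}).$$

These are mutually orthogonal projections, and $\mathrm{Var}_{\pi_G}g=\sum_i\|\mathsf d_ig\|^2$. Since $\pi_G$ is a product measure, $\mathsf d_i$ annihilates every function that does not depend on $\theta_i$.

*Random scan.* Let $g_i$ be the square root of the density after a site update at $i$. It does not depend on $\theta_i$. As in the Efron–Stein inequality [7],

$$\mathrm{Var}_{\pi_G}g=\sum_i\|\mathsf d_i(g-g_i)\|^2\le\sum_i\|g-g_i\|^2_{L^2(\pi_G)}.$$

Averaging over the posterior of $G$ turns these norms into $L^2(\pi)$ norms. By (1), convexity of KL, and Claim 2.1 for the extra move, $\mathcal V_t\le n\Delta_t$.

*Systematic scan.* Let $g_0=g$, and let $g_i$ be the square root of the density after the first $i$ updates. Then $\mathsf d_ig_i=0$, so $\mathsf d_ig=\sum_{j\le i}\mathsf d_i(g_{j-1}-g_j)$. Hence

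$$\mathrm{Var}_{\pi_G}g\le n\sum_j\sum_i\|\mathsf d_i(g_{j-1}-g_j)\|^2\le n\sum_j\|g_{j-1}-g_j\|^2_{L^2(\pi_G)}.$$

Again $\mathcal V_t\le n\Delta_t$. Summing over a window proves the first statement for both scans.

*Individual iterates.* A step of a plain sampler is an average of compositions of at most $n+1$ Gibbs moves. Put $\sigma_t=h(\mu_t,\mu_{t+1})$. By (1), the triangle inequality and convexity, $\sigma_t^2\le(n+1)\Delta_t$. Every step uses the same kernel, so $\sigma_t$ is non-increasing by data processing. Thus $\sigma_t^2\le(n+1)W/t$.

Let $\psi(y)=y^2\log y^2-y^2$. On $[0,e^{W/2}]$ we have $|\psi'(y)|=|2y\log y^2|\le2Wy+2$, so

$$|\psi(y)-\psi(z)|\le|y-z|\big(W(y+z)+2\big).$$

By Claim 2.1 this applies to $y=\sqrt{r_t}$ and $z=\sqrt{r_{t+1}}$. Integrating against $\pi$ and using Cauchy–Schwarz gives $\Delta_t\le(2W+2)\sigma_t\le4W\sigma_t$. Therefore

$$\mathcal V_t\le4nW\sqrt{(n+1)W/t}\le6\sqrt{n^3W^3/t}.\qquad∎$$

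## B Proof of Theorem 2.5

Fix a bounded measurable version of $g=\sqrt{r_t}$. When $0<L(G)<\infty$, put $\bar g(G)=\pi_G(g)$ and $V(G)=\mathrm{Var}_{\pi_G}g$. Integrands below are set to zero for all other $G$.

The pair $(\boldsymbol\theta_t,G_t)$ has density $g^2$ with respect to the joint posterior. So $G_t$ has density $\bar g^2+V$ with respect to $Z^{-1}L\,d\Pi$. Since $I\le1$,

$$\mathbb E\,I(G_t)\le\mathcal V_t+\frac1Z\int I\,\bar g^2L\,d\Pi,\qquad\text{and}\qquad\int\bar g^2L\,d\Pi\le Z.\tag{2}$$

**Step 1: one variance controls all atoms.** For an atom $\eta$ of $G$, let $n_\eta=\#\{i:\theta_i=\eta\}$. Set $m(G,\eta)=\pi_G(n_\eta)$ and $c(G,\eta)=\mathrm{Cov}_{\pi_G}(g,n_\eta)$. We claim that

$$\sum_{\eta\text{ atom of }G}\frac{c(G,\eta)^2}{m(G,\eta)}\le V(G).\tag{3}$$

Take a finite set of atoms with $m>0$, and let $S$ be the corresponding partial sum. Let $\phi=c/m$ on these atoms and $\phi=0$ elsewhere, and put $Y=\sum_i\phi(\theta_i)$. Then $\mathrm{Cov}_{\pi_G}(g,Y)=S$. By independence, $\mathrm{Var}_{\pi_G}Y\le\sum_i\pi_G(\phi(\theta_i)^2)=S$. Cauchy–Schwarz gives $S^2\le V(G)S$, which proves (3).

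**Step 2: from existing atoms to added atoms.** Write $G^{u,\eta}=(G+u\delta_\eta)/(1+u)$. If $G\sim\Pi$ and $\eta\mid G\sim G$, then $\eta\sim H$ and $G\mid\eta\sim\mathrm{DP}(\alpha H+\delta_\eta)$ [10]. The latter is the law of $(1-w)G'+w\delta_\eta$, with independent $G'\sim\Pi$ and $w\sim\mathrm{Beta}(1,\alpha)$. Substituting $w=u/(1+u)$ gives, for all measurable $F\ge0$,

$$\iint F(G,\eta)\,G(d\eta)\Pi(dG)=\alpha\iint\!\int_0^\infty\frac{F(G^{u,\eta},\eta)}{(1+u)^{\alpha+1}}\,du\,H(d\eta)\Pi(dG).\tag{4}$$

Fix $G$ with $0<L(G)<\infty$. Fix also an $\eta$ that is not an atom of $G$, which is true of $H$-almost every $\eta$. Define

$$\lambda(u)=\sum_i\log\Big(1+u\frac{f_\eta(x_i)}{f_G(x_i)}\Big),\qquad\gamma(u)=\bar g(G^{u,\eta}),\qquad\omega(u)=\frac{e^{\lambda(u)}}{(1+u)^{n+\alpha}}.$$

Then $L(G^{u,\eta})=L(G)e^{\lambda(u)}(1+u)^{-n}$, and

$$\pi_{G^{u,\eta}}(d\boldsymbol\theta)=\frac{u^{n_\eta}}{L(G)e^{\lambda(u)}}\prod_if_{\theta_i}(x_i)\,(G+\delta_\eta)(d\theta_i).$$

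So $\gamma$ is a rational function, smooth on $[0,\infty)$, with $\gamma(0)=\bar g(G)$. These laws form an exponential family in $\log u$ with statistic $n_\eta$. Differentiating gives

$$m(G^{u,\eta},\eta)=u\lambda'(u),\qquad c(G^{u,\eta},\eta)=u\gamma'(u).$$

Apply (4) to $F=L\,c^2/(m\,G\{\eta\})$, noting that $G^{u,\eta}\{\eta\}=u/(1+u)$. By (3),

$$\alpha\iint\Big[\int_0^\infty\frac{\gamma'^2}{\lambda'}\,\omega\,du\Big]L(G)\,H(d\eta)\Pi(dG)\le Z\mathcal V_t.\tag{5}$$

Apply (4) also to $F=L\bar g^2$. By (2),

$$\alpha\iint\Big[\int_0^\infty\frac{\gamma^2\omega}{1+u}\,du\Big]L(G)\,H(d\eta)\Pi(dG)\le Z.\tag{6}$$

**Step 3: a one-dimensional inequality.** Suppose $D_G(\eta)\ge1+\delta$, which means $\lambda'(s)\ge(1+\delta)(n+\alpha)$. Since $\lambda$ is concave and $\lambda(0)=0$, we have $\lambda(u)\ge(1+\delta)(n+\alpha)u$ on $[0,s]$. On that interval,

$$\log\omega(u)\ge\lambda(u)-(n+\alpha)u\ge\frac\delta{1+\delta}\lambda(u)\ge\delta nu.$$

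It follows that

$$\int_0^s\frac{\lambda'}{\omega}\,du\le\int_0^\infty e^{-\delta v/(1+\delta)}\,dv\le\frac2\delta.$$

By Cauchy–Schwarz, for every $v\in[0,s]$,

$$\gamma(0)^2\le2\big(\gamma(0)-\gamma(v)\big)^2+2\gamma(v)^2\le\frac4\delta\int_0^\infty\frac{\gamma'^2}{\lambda'}\,\omega\,du+2\gamma(v)^2.$$

Average over $v\in[s/2,s]$, where $\omega(v)/(1+v)\ge\frac12e^{\delta ns/2}$. This gives

$$\bar g(G)^2\le\frac4\delta\int_0^\infty\frac{\gamma'^2}{\lambda'}\,\omega\,du+\frac8se^{-\delta ns/2}\int_0^\infty\frac{\gamma^2\omega}{1+u}\,du.$$

Integrate against $Z^{-1}L(G)H(d\eta)\Pi(dG)$ over the pairs with $D_G(\eta)\ge1+\delta$. By (5) and (6),

$$\frac1Z\int I\,\bar g^2L\,d\Pi\le\frac4{\alpha\delta}\mathcal V_t+\frac8{\alpha s}e^{-\delta ns/2}.$$

Together with (2), this proves the theorem. ∎

## C Proof of Theorem 2.6

Fix $\varepsilon\in(0,1)$, and take $\mathcal X_0,C_j,F_j$ from (A3). Cells of zero $H$-mass are almost surely unoccupied, and we ignore them. Let $L^*=\prod_if^*(x_i)$. Throughout, "with high probability" means with probability tending to one over the data.

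**Step 1: the state has bounded complexity at all times.** Let $\mathcal J(\boldsymbol\theta)$ be the set of occupied cells, and define its cost

$$\Gamma(\boldsymbol\theta)=\sum_{j\in\mathcal J(\boldsymbol\theta)}\log\frac1{H(C_j)}.$$

By (A2), there are $K<\infty$ and a set $U$ with $H(U)>0$ on which $\mathrm{KL}(f^*\|f_\theta)\le K$. Jensen's inequality under $H(\cdot\mid U)$ and the law of large numbers give, with high probability,

$$\int\prod_if_\theta(x_i)\,H(d\theta)\ge e^{-(K+1)n}L^*.$$

The prior probability of a single cluster is $\prod_{i<n}i/(i+\alpha)\ge(en)^{-\alpha}$. So Claim 2.1 gives, with high probability and for all $t$ simultaneously,

$$r_t\le\|r_0\|_\infty=\frac1{\pi(\theta_1=\dots=\theta_n)}\le e^{(K+2)n}\,\frac Z{L^*}.\tag{7}$$

Let $\nu$ be the prior law of $\boldsymbol\theta$. For any data-independent $\phi\ge0$, Fubini's theorem shows that the expectation of $(Z/L^*)\pi(\phi)$ over the data is at most $\nu(\phi)$. By Markov's inequality, $(Z/L^*)\pi(\phi)\le e^n\nu(\phi)$ with high probability. Taking $\phi=1$ in this bound and using (7) gives

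$$W\le(K+3)n.\tag{8}$$

Under $\nu$, given the partition, the at most $n$ distinct values are i.i.d. from $H$. Hence $\nu(e^{\Gamma/2})\le A^n$, where $A=\sum_jH(C_j)^{1/2}\in[1,\infty)$. Take $\phi=e^{\Gamma/2}$ and use (7) again. The factor $Z$ cancels, leaving $\mu_t(e^{\Gamma/2})\le e^{(K+3)n}A^n$. With $C=2(K+4+\log A)$, we obtain, with high probability,

$$\mu_t(\Gamma>Cn)\le e^{-n}\qquad\text{for all }t.\tag{9}$$

**Step 2: such states have $e^{o(n)}$ upper brackets.** Consider a state with predictive density $\hat f$. For $j\in\mathcal J$, round $\#\{i:\theta_i\in C_j\}/(n+\alpha)$ up to a multiple $w_j$ of $\varepsilon/|\mathcal J|$. Set

$$\bar f=\Big(\frac\alpha{n+\alpha}f_H+\sum_{j\in\mathcal J}w_jF_j\Big)\mathbf 1_{\mathcal X_0}.$$

Then $\bar f\ge\hat f$ on $\mathcal X_0$, and $\int_{\mathcal X_0}(\bar f-\hat f)\le\varepsilon+\varepsilon(1+\varepsilon)\le3\varepsilon$.

Given $\mathcal J$, the weights are specified by $|\mathcal J|$ positive integers with sum at most $(1+1/\varepsilon)|\mathcal J|$. There are at most $R^{|\mathcal J|}$ choices, where $R=2^{1+1/\varepsilon}$. So the brackets of states with $\Gamma\le Cn$ lie in a data-independent family $\mathcal F_n$ with

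$$|\mathcal F_n|\le e^{\beta Cn}\sum_{\mathcal J\text{ finite}}\prod_{j\in\mathcal J}R\,H(C_j)^\beta\le\exp\Big(\beta Cn+R\sum_jH(C_j)^\beta\Big)$$

for every $\beta>0$. By (A3), $|\mathcal F_n|=e^{o(n)}$.

**Step 3: a state with no missing components is accurate.** Take $Q\le N_0H$ from (A1). For $a\ge1$ define

$$q=\min\Big\{f^*,\int\min(f_\eta,af^*)\,Q(d\eta)\Big\}\mathbf 1_{\mathcal X_0}.$$

As $a\to\infty$, this increases to $\min(f^*,f_Q)\mathbf 1_{\mathcal X_0}$. So we can fix $a$ with $\int q\ge1-3\varepsilon$. Set $s=\varepsilon/a$ and $\delta=\varepsilon$. The map $y\mapsto y/(\hat f+sy)$ is non-decreasing, so

$$\int D_{\hat G}\,dQ\ge\frac1{n+\alpha}\sum_i\frac{q(x_i)}{p(x_i)},\qquad\text{where }p=\bar f+\varepsilon f^*.$$

Each summand lies in $[0,1/\varepsilon]$. By Hoeffding's inequality and Step 2, with high probability the right side is at least $\int qf^*/p-\varepsilon$ for every $\bar f\in\mathcal F_n$.

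On this event, consider a state with $\Gamma\le Cn$ and $\int D_{\hat G}\,dQ\le1+2\varepsilon$. Since $q\le f^*$, we have $\int q^2/p\le1+3\varepsilon$. Also $\int p\le1+4\varepsilon$. Therefore

$$\int\frac{(q-p)^2}p\le(1+3\varepsilon)-2(1-3\varepsilon)+(1+4\varepsilon)=13\varepsilon,$$

and $\|q-p\|_1\le\sqrt{65\varepsilon}$ by Cauchy–Schwarz. We also have $\|p-\hat f\mathbf 1_{\mathcal X_0}\|_1\le4\varepsilon$ and $\|q-f^*\|_1\le3\varepsilon$. Hence

$$\|\hat f-f^*\|_1=2\int(f^*-\hat f)_+\le2\|\hat f\mathbf 1_{\mathcal X_0}-f^*\|_1\le32\sqrt\varepsilon.\tag{10}$$

**Step 4: conclusion.** The function $D_G(\eta)$ is convex in $G$ and at most $1/s$, and $\hat G_t$ is the conditional mean of $G_t$. Jensen's inequality gives

$$\mathbb E\int\big(D_{\hat G_t}-1-\varepsilon\big)_+\,dH\le\frac1s\,\mathbb E\,I(G_t).$$

So $\int D_{\hat G_t}\,dQ>1+2\varepsilon$ has probability at most $N_0\,\mathbb E I(G_t)/(s\varepsilon)$. Combine this with (9), (10) and Theorem 2.5. With high probability, for all $t$,

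$$e_t\le32\sqrt\varepsilon+2e^{-n}+\frac{2N_0}{s\varepsilon}\Big[\Big(1+\frac4{\alpha\varepsilon}\Big)\mathcal V_t+\frac8{\alpha s}e^{-\varepsilon ns/2}\Big].$$

The constants $N_0$ and $s$ do not depend on $n$. By (8) and Lemma 2.3, window averages of $\mathcal V_t$ are $O(n^2/T_n)$. For plain samplers, $\sup_{t\ge T_n}\mathcal V_t=O(\sqrt{n^6/T_n})$. Let $n\to\infty$, and then $\varepsilon\to0$. ∎

## D Proofs for the Special Cases

### D.1 Proof of Corollary 3.1

Finite Gaussian mixtures are $L^1$-dense among densities, and $\theta\mapsto f_\theta$ is $L^1$-continuous. Replacing each atom of a finite mixture by $H$ conditioned on a small neighborhood of it proves (A1). The conditions on $f^*$ make $\mathrm{KL}(f^*\|f_\theta)$ finite for every $\theta$, which proves (A2).

For (A3), let $\mathcal X_0$ be a sufficiently large ball, and put $\varepsilon'=\varepsilon/(2\,\mathrm{vol}\,\mathcal X_0)$. Write

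$$f_\theta(x)=(2\pi)^{-d/2}\det(A)\,e^{-|Ax-v|^2/2},\qquad A=\Sigma^{-1/2},\quad v=A\xi.$$

Divide $\Theta$ into shells $\Theta_k=\{k-1<\|A\|\le k\}$, $k\ge1$. There is a constant $C$, independent of $k$, such that $f_\theta\le\varepsilon'$ on $\mathcal X_0$ whenever $\theta\in\Theta_k$ and $|v|>Ck$. These parameters form one cell of the shell.

On $\{\|A\|\le k,\ |v|\le Ck\}$, the value $f_\theta(x)$ is $O(k^d)$-Lipschitz in $(A,v)$, uniformly over $x\in\mathcal X_0$. So for some $c=c(d)$, the shell $\Theta_k$ splits into $O(k^c)$ cells within which $f_\theta$ varies by at most $\varepsilon'$ on $\mathcal X_0$. In each cell, let $F_j$ be any one of its densities plus $\varepsilon'$. This gives the required brackets.

Finally, $H(\Theta_k)$ decays faster than every power of $k$. Hence $\sum_jH(C_j)^\beta\le\sum_kO(k^c)H(\Theta_k)^\beta<\infty$ for all $\beta>0$. ∎

### D.2 Proof of Theorem 3.2

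Write $\epsilon=\epsilon_n$. Since $h^2\le2$, we may assume $\epsilon\le1/16$. Note that $B\ge1$ and $\ell\ge1$. Let $m=\lceil B/\epsilon\rceil$ and $s=1/m$. Since $B/\epsilon=n\epsilon/\ell$,

$$m\le n,\qquad sB\le\epsilon,\qquad m\ell/n\le2\epsilon,\qquad\max(1,\alpha)/n\le\epsilon^2.\tag{11}$$

**Step 1: a uniform likelihood bound.** We claim that with probability at least $1-1/n$, every mixing measure $G$ satisfies

$$\frac1n\sum_i\log\frac{f_G+sM}{f^*}(x_i)\le-\frac12h^2(f_G,f^*)+8sB+\frac2n\log(nN^m).\tag{12}$$

We combine Maurey's sampling argument [23] with the exponential-moment method of [30]. For $\boldsymbol\eta\in\Theta^m$, put

$$q_{\boldsymbol\eta}=\frac1m\sum_jf_{\eta_j}+3sM,\qquad\rho(q)=\int\sqrt{qf^*},\qquad\Phi(\boldsymbol\eta)=\rho(q_{\boldsymbol\eta})^{-n}\prod_i\sqrt{\frac{q_{\boldsymbol\eta}}{f^*}(x_i)}.$$

Each $\Phi(\boldsymbol\eta)$ has mean one over the data. So $\int\Phi\,dH^m\le n$ with probability at least $1-1/n$. We work on this event.

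Given $G$, let $\tilde G=\sum_CG(C)H(\cdot\mid C)$, where the sum is over the cells. Then $\tilde G\le NH$ and $|f_{\tilde G}-f_G|\le M/n\le sM$. Let $\mathsf E$ denote expectation over $\boldsymbol\eta\sim\tilde G^m$. By Jensen's inequality,

$$\mathsf E\log\Phi\le\log\mathsf E\,\Phi\le\log(nN^m).\tag{13}$$

At a point where $M>0$, the variable $Y=\sum_jf_{\eta_j}/M$ is a sum of independent $[0,1]$-valued variables. Using $z^y\le1-y(1-z)$ for $y,z\in[0,1]$,

$$\mathsf E\frac1{1+Y}=\int_0^1\mathsf E z^Y\,dz\le\int_0^1e^{-(1-z)\mathsf EY}\,dz\le\frac1{\mathsf EY}.$$

The function $v\mapsto\log(1/v+2)$ is convex and decreasing, so $\mathsf E\log(Y+3)\ge\log(\mathsf EY+2)$. Since $q_{\boldsymbol\eta}=sM(Y+3)$,

$$\mathsf E\log q_{\boldsymbol\eta}\ge\log(f_{\tilde G}+2sM)\ge\log(f_G+sM).\tag{14}$$

Next, $\mathsf Eq_{\boldsymbol\eta}\le p:=f_G+4sM$, and $\log\rho$ is concave and increasing. Thus

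$$2\,\mathsf E\log\rho(q_{\boldsymbol\eta})\le2\rho(p)-2=4sB-\|\sqrt p-\sqrt{f^*}\|_2^2\le8sB-\tfrac12h^2(f_G,f^*).\tag{15}$$

The last inequality uses $\|\sqrt p-\sqrt{f_G}\|_2^2\le4sB$. Substituting (14) and (15) into (13) proves (12).

**Step 2: an inaccurate mixture is missing a whole cell.** Suppose $h^2(f_G,f^*)\ge2\zeta+36\epsilon$. By $y\ge1+\log y$ and (12),

$$\frac1n\sum_i\frac{f_Q}{f_G+sM}(x_i)\ge1+10\epsilon-\frac2n\log(nN^m).$$

The left side is linear in $Q$, so the same bound holds with some single component $f_\vartheta$ in place of $f_Q$. Replacing $\vartheta$ by any $\eta$ in its cell loses at most $m/n$. By (11),

$$2\log(nN^m)+m\le2m\ell\le4n\epsilon.$$

Since $f_\eta\le M$, it follows that $(1+\alpha/n)D_G(\eta)\ge1+6\epsilon$. As $\alpha/n\le\epsilon$, this gives $D_G(\eta)\ge1+4\epsilon$. With $\delta=4\epsilon$, we have shown that $I(G)\ge1/N$.

**Step 3: conclusion.** By (11), $\delta ns/2\ge\ell$. Theorem 2.5 and Markov's inequality now bound the probability of $h^2(f_{G_t},f^*)\ge2\zeta+36\epsilon$ by

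$$N\Big(1+\frac1{\alpha\epsilon}\Big)\mathcal V_t+\frac{8nN}\alpha e^{-\ell}\le\frac{(1+1/\alpha)N\mathcal V_t}\epsilon+\frac8n.$$

Using convexity of $h^2$, the bound $h^2\le2$, and $16/n\le\epsilon$,

$$\mathbb E\,h^2(\hat f_t,f^*)\le2\zeta+37\epsilon+\frac{2(1+1/\alpha)N\mathcal V_t}\epsilon.$$

Under either condition of the theorem, Lemma 2.3 bounds $\mathcal V_t$, or its window average, by $1/((1+1/\alpha)nN)$. The last term is then at most $2/(n\epsilon)\le2\epsilon$. ∎

## E Tightness: Proof of Theorem 3.3

Throughout, $n$ is sufficiently large.

**Construction.** Observations are pairs $(z,y)\in\{1,\dots,b\}\times\{\pm1\}$. Put $\tau=\frac12(b\log n/n)^{1/4}$ and $a=n^{-7}$. Each component has a type in $\{0,\dots,b\}$, with densities

$$f_0(z,y)=\frac1{2b},\qquad f_c(z,y)=\mathbf 1\{z=c\}\,\frac{1+\tau y}2\quad(1\le c\le b).$$

Under $H$, each nonzero type has probability $a$, and each component carries an independent uniform label. Take $\alpha=1$ and $f^*=\frac1b\sum_{c\ge1}f_c$. The envelope $M=(1+\tau y)/2$ has mass $b$, and the types give resolution $n^7$.

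Let $L_0=(2b)^{-n}$. A single cluster of type 0 has prior probability $(1-ba)/n$, so

$$\|r_0\|_\infty\le2nZ/L_0.\tag{16}$$

Since $Z\le1$, this gives $W=O(n\log n)$.

**A typical sample.** Let $\hat P$ be the empirical distribution, $n_c=\#\{i:z_i=c\}$, and $S_c=\sum_{i:z_i=c}y_i$. With probability tending to one,

$$4n\,\mathrm{KL}(\hat P\|f^*)\le b\log n,\qquad n_c\ge0.9\,n/b,\qquad S_c\le2\tau n/b\quad\text{for all }c.\tag{17}$$

The first bound follows from Markov's inequality, since $\mathrm{KL}\le\chi^2$ and $n\chi^2(\hat P\|f^*)$ has mean $2b-1$. The other two follow from Bernstein's inequality and a union bound, since $n/b\ge\sqrt n$ and $\tau^2n/b\ge n^{1/4}/4$. We assume (17) from now on.

For any distributions $R,P,P'$, the inequality $h^2\le\mathrm{KL}$ and the triangle inequality give

$$\mathrm{KL}(R\|P)-\mathrm{KL}(R\|P')\le2\,\mathrm{KL}(R\|P)-\tfrac12h^2(P,P').\tag{18}$$

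**Half of the components gain little likelihood.** Let $\mathcal J$ be a set of $b/2$ nonzero types. Let $G$ have type weights $v_c$ supported on $\mathcal J\cup\{0\}$. We claim that

$$L(G)\le n^bL_0.\tag{19}$$

By continuity, assume $v_0>0$. Write $f_G(c,y)=p_c(1+\tau\kappa_cy)/2$, where $p_c=v_0/b+v_c$ and $\kappa_c=v_c/p_c$. Let $h_0$ be the Hellinger distance from $p$ to the uniform distribution on $\{1,\dots,b\}$.

Put $\varrho_c=\sqrt{bp_c}$ and $\varrho_0=\sqrt{v_0}\le\min(1,\varrho_c)$. Then

$$\kappa_c=1-\varrho_0^2/\varrho_c^2\le2(1-\varrho_0/\varrho_c)\le2\big(|\varrho_c-1|+|\varrho_0-1|\big).$$

The $b/2$ indices outside $\mathcal J$ have $\kappa_c=0$ and $\varrho_c=\varrho_0$. Therefore

$$\sum_c\kappa_c\le2\sum_{c=1}^b|\varrho_c-1|\le2bh_0.$$

Apply (18) to the marginals of $z$, and use (17), data processing, and $\log(1+x)\le x$. This gives

$$\log\frac{L(G)}{L_0}\le\sum_cn_c\log(bp_c)+\tau\sum_c\kappa_cS_c\le\frac b2\log n-\frac n2h_0^2+4n\tau^2h_0.$$

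The last two terms sum to at most $8n\tau^4=\frac b2\log n$, which proves (19).

**A bottleneck.** Let $J(\boldsymbol\theta)$ be the number of nonzero types present, and put $j=b/2$. Consider a sequence of types whose nonzero types are exactly $\mathcal J$, with counts $k_c$. Its Pólya urn probability is at most

$$a^j\,\frac{\prod_{c\in\mathcal J\cup\{0\}}k_c!}{n!}=a^j\binom{n+j}j\int\prod_cv_c^{k_c}\,\sigma(dv),$$

where $\sigma$ is the uniform probability on the simplex over $\mathcal J\cup\{0\}$. Multiply by the likelihood, sum over sequences, and use (19) and $\binom{n+j}j\le(n+1)^j$. Summing also over $\mathcal J$ gives

$$Z\,\pi(J=b/2)\le2^b\big(a(n+1)\big)^{b/2}n^bL_0.$$

By (16) and Claim 2.1, after any sequence of $\pi$-preserving moves the probability of $J=b/2$ is at most

$$2n\big(4(n+1)n^{-5}\big)^{b/2}\le n^{-b}.$$

A step of Algorithm 1 or 2 is a sequence of at most $2n$ elementary moves. These are the site updates and the refreshes of individual clusters, taken in order of first appearance and padded with identity moves. Each preserves $\pi$ and changes $J$ by at most one. Initially $J\le1<b/2$. By a union bound, with probability at least $1-2/n$ we have $J<b/2$ throughout the first $n^{b-2}$ steps.

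**Proof of part 1.** If $J<b/2$, then all observations with $z$ in some set of $b/2$ values are assigned type 0. By (17), type 0 has weight at least $0.45\,n/(n+1)\ge0.4$ in $\hat G_t$. The same is true of any convex combination $f$ of these estimates. The mean of $y$ is therefore at most $0.6\tau$ under $f$, while it equals $\tau$ under $f^*$. Hence $\|f-f^*\|_1\ge0.4\tau$, and

$$h^2(f,f^*)\ge\frac{\tau^2}{25}=\frac1{100}\sqrt{\frac{b\log n}n}.$$

**Proof of part 2.** Assign each observation $i$ the type $z_i$. This assignment has likelihood $b^nL^*$, where $L^*=\prod_if^*(x_i)$. Its prior probability is at least

$$(a/n)^b\,\frac{\prod_cn_c!}{n!}\ge(a/n)^b\,b^{-n}.$$

Thus $Z\ge n^{-8b}L^*$. By (17) and (18), every $G$ satisfies

$$L(G)\le L^*\,n^{b/2}\,e^{-nh^2(f_G,f^*)/2}.$$

So the posterior probability of $h^2(f_G,f^*)>20\,b\log n/n$ is at most $n^{8b+b/2-10b}\le n^{-b}$. Since $h^2\le2$, the posterior mean of $h^2(f_G,f^*)$ is at most $21\,b\log n/n$. ∎
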